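# A Convergent Hierarchy of Compact Approximate Linear Programs for Dynamic Pricing on Dense Networks

Claude

*Autonomous unpublished manuscript*

Approximate linear programs (ALPs) with separable basis functions are a standard tool in network revenue management. When capacities are small, their bounds can exceed the optimal revenue by a constant factor. We show that on dense networks, basis functions involving a bounded number of resources close this gap to any prescribed accuracy. We assume that prices are at most one, that each customer chooses among products that together use at most $L$ resources, that products can be closed without harming the others, and that request probabilities are dominated by a gravity model of total volume $\Lambda$. For hub-and-spoke networks with a bounded number of hubs and evenly spread demand, $\Lambda$ is at most a constant multiple of the number of periods. For basis functions of at most $k$ resources, we relax the dual ALP to a program of polynomial size for fixed $k$ and $L$. Under linear demand it is a second order cone program. We round its solution to a pricing policy that earns within $C_L\Lambda k^{-1/8}$ of its value, whatever the number of resources, the capacities, and the horizon. For independent demand that is linear or has finite price sets, this gives a polynomial-time approximation scheme whenever the optimal revenue is a constant fraction of $\Lambda$. An example with fixed prices has a gap of order at least $\Lambda k^{-4}$.

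*Key words:* network revenue management, dynamic pricing, approximate linear programs, second order cone programs, approximation schemes, correlation rounding

## 1. Introduction

In network revenue management (NRM), a firm sells products that draw on shared resources over a finite horizon. The state space of the dynamic program is exponential in the number of resources. The approximate linear programming approach (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) restricts the value function to the span of a set of basis functions, and yields both an upper bound and a policy. Adelman (2007) brought it to capacity control. Tong and Topaloglu (2014), Vossen and Zhang (2015), and Kunnumkal and Talluri (2016) found compact forms of the affine and separable ALPs.

Ke, Zhang, and Zheng (2019) extend the approach to dynamic pricing. They show that the affine ALP under linear independent demand is equivalent to a compact second order cone program (SOCP). On their hub-and-spoke instances, the best policy stays 2% to 8% below the best bound. They ask for stronger approximations, and for compact formulations that allow demand interactions across products. Behind these requests is a basic question: can any convex program of polynomial size close the gap on such networks, or must the basis grow exponentially with the network?

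This paper shows that programs of polynomial size suffice. We call an approximation *of degree $k$* if it is a sum of functions that each depend on at most $k$ inventories. For each $k$ we give a compact program that bounds the corresponding ALP from above. It is an SOCP under linear demand, including substitution within markets, and a linear program under finite price sets. We round its solution to a policy whose revenue is within $C_L\Lambda k^{-1/8}$ of the bound (Theorem 1). Here $L$ is the number of resources per market and $\Lambda$ is the volume of a gravity model that dominates demand. The degree needed for error $\delta\Lambda$ thus depends only on $\delta$ and $L$. Demand may be nonstationary, and the network may mix trunk legs that carry a constant share of all traffic with arbitrarily many legs of unit capacity.

Two examples complement the theorem. On a one-hub network with linear demand, every separable ALP bound asymptotically exceeds the optimal revenue by more than 27%. On a network with fixed prices, the ALP of degree $k$ has a gap of order at least $\Lambda k^{-4}$. Over our class of instances, a degree polynomial in $1/\delta$ is therefore both sufficient and necessary.

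Earlier guarantees are of a different kind. Policies based on the deterministic program are near optimal when capacities are large (Gallego and van Ryzin 1997, Jasin 2014, Wang and Wang 2022). For arbitrary capacities, Ma et al. (2020) and Jiang (2023) obtain a fraction $1/(1+L)$ of the optimal revenue. Approximation schemes are known for special structures, such as laminar constraints of bounded depth (Anari et al. 2019). Balseiro et al. (2021) show that a Lagrangian relaxation is asymptotically exact on large hub-and-spoke networks, in an infinite-horizon model of relocating resources. Zhang et al. (2022) and Laumer and Barz (2023) reduce nonseparable ALPs for NRM and report tighter bounds. We know of no earlier convergence rate for a hierarchy of ALPs in NRM that is uniform in the network size and the capacities. Mean field control (Jackson and Lacker 2023, De Crescenzo et al. 2024) studies large weakly coupled systems, but not convex relaxations of polynomial size.

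Our compact program applies the local consistency idea of Sherali and Adams (1990). Bertsimas and Niño-Mora (2000) use a related hierarchy for restless bandits, and Guestrin et al. (2003) use local basis functions for factored dynamic programs. For static optimization, dense instances have approximation schemes (Arora et al. 1999), also with unequal vertex weights (Fernandez de la Vega et al. 2005), and bounded levels of the Sherali–Adams hierarchy suffice (Fernandez de la Vega and Kenyon-Mathieu 2007, Yoshida and Zhou 2014). We borrow the technique of conditioning on a few random variables to decorrelate the rest (Montanari 2008, Barak et al. 2011, Raghavendra and Tan 2012).

The dynamic setting adds two obstacles. A solution of the program describes each period separately and supplies no consistent law of trajectories on which to condition. Moreover, conditioning on trajectories reveals future demand, which a policy cannot use. We build trajectories on a random sample of resources and show that the sample nearly accounts for its own sales. We then condition on a much smaller subsample, and bound the value of the resulting foresight by its entropy, in the spirit of Ankirchner et al. (2006).

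Section 2 states the model. Section 3 gives the programs and the main theorem. Section 4 constructs pricing policies, and Section 5 rounds the compact program. Section 6 gives lower bounds, and Section 7 concludes. The remaining proofs are in the Appendix.

## 2. Problem Formulation

A firm has $m$ resources with integer capacities $1\le c_i\le \bar c$. There are $T$ periods, with at most one sale in each. Products are grouped into *markets*, and the demand for a product depends only on the prices in its market. A market is labeled by the set $B$ of resources on which it draws, where $1\le |B|\le L$. Markets with the same label are merged, and an unused label is a market with no products. Market $B$ has a set $J_B$ of products. Product $j\in J_B$ consumes one unit of each resource in $A^j\subseteq B$. We identify $A^j$ with its incidence vector.

Following Gallego and van Ryzin (1997), we take sale probabilities as the decisions. In period $t$, the firm chooses for each market a vector $\lambda$ from a nonempty compact convex set $\mathcal D_{t,B}\subset\mathbb R_+^{J_B}$. It earns expected revenue $R_{t,B}(\lambda)$, which is continuous and concave. Prices are scaled to be at most one, and there are request probabilities $\alpha_{t,B}$ with

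$$0\le R_{t,B}(\lambda)\le \sum_{j\in J_B}\lambda_j\le\alpha_{t,B},\qquad \sum_B\alpha_{t,B}\le 1 .$$

**Assumption 1 (Closing products).** If $\lambda'$ is obtained from $\lambda\in\mathcal D_{t,B}$ by setting some coordinates to zero, then $\lambda'\in\mathcal D_{t,B}$ and $R_{t,B}(\lambda')\ge R_{t,B}(\lambda)-\|\lambda-\lambda'\|_1$.

The assumption holds for independent demand with a null price. This includes finite price sets and capacity control, where convexity is obtained by randomizing prices. Randomization changes neither the optimal revenue nor the ALPs below.

It also holds for linear demand $\lambda=\gamma-\Gamma r$ with substitutable products, meaning that $\Gamma^{-1}\ge0$ entrywise and $\Gamma+\Gamma^\top\succeq0$. In that case

$$\mathcal D_{t,B}=\{\lambda\ge0:\Gamma^{-1}(\gamma-\lambda)\ge0\},\qquad R_{t,B}(\lambda)=\lambda^\top\Gamma^{-1}(\gamma-\lambda),$$

and setting a coordinate of $\lambda$ to zero can only raise the prices. A diagonal $\Gamma$ gives the linear model of Ke et al. (2019).

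An *action* for market $B$ is an element of the compact convex set

$$\mathcal K_{t,B}=\{(g,\lambda):\lambda\in\mathcal D_{t,B},\ 0\le g\le R_{t,B}(\lambda)\}.$$

For a set $S$ of resources, let $\mathcal X_S=\prod_{i\in S}\{0,\dots,c_i\}$. For $x\in\mathcal X_S$, let $\mathcal K_{t,B}(x)$ contain the actions with $\lambda_j=0$ whenever $j$ uses some $i\in S$ with $x_i=0$. The optimality equations over full inventory vectors are $v_{T+1}=0$ and

$$v_t(x)=v_{t+1}(x)+\sum_B\max_{(g,\lambda)\in\mathcal K_{t,B}(x)}\Big\{g+\sum_{j\in J_B}\lambda_j\big(v_{t+1}(x-A^j)-v_{t+1}(x)\big)\Big\}.\tag{1}$$

The optimal revenue is $v^*=v_1(c)$.

**Assumption 2 (Gravity bound).** There are weights $w_i>0$ with $\sum_iw_i=1$, and numbers $\tau_t>0$, such that $\alpha_{t,B}\le\tau_t\prod_{i\in B}w_i$ for all $t$ and $B$. The *volume* is $\Lambda=\sum_t\tau_t$.

Every instance satisfies this assumption for some $\Lambda$. Our bounds are informative on *dense* networks, where $\Lambda$ is comparable to the expected number of requests.

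For example, take $H$ hubs and $N$ spoke legs. Suppose that each market uses at most one hub-to-hub leg and $l\le2$ spoke legs, and has $\alpha_{t,B}\le\kappa/N^{l}$. Give weight at least $1/(2N)$ to each spoke leg and at least $1/(2H^2)$ to each hub-to-hub leg. Then we may take $\Lambda=8\kappa H^2T$, regardless of $N$. This covers one-hub and two-hub networks in which all connections are offered and have comparable request probabilities.

Assumption 2 lets us write sums over markets as expectations. Let $s_1,s_2,\dots$ be independent resources with law $w$. Given $0\le\varphi(B)\le\alpha_{t,B}$, define its *normalization*

$$\varphi^\circ(i_1,\dots,i_l)=\frac{\varphi(\{i_1,\dots,i_l\})}{\tau_tw_{i_1}\cdots w_{i_l}}\in[0,1]$$

for distinct $i_1,\dots,i_l$, and set it to zero otherwise. Then

$$\sum_B\varphi(B)=\tau_t\sum_{l=1}^L\frac{\mathbb E\varphi^\circ(s_1,\dots,s_l)}{l!},\qquad \sum_{B\ni i}\varphi(B)=\tau_tw_i\sum_{l=1}^L\frac{\mathbb E\varphi^\circ(i,s_2,\dots,s_l)}{(l-1)!}.\tag{2}$$

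Put $\bar\alpha_{t,i}=\sum_{B\ni i}\alpha_{t,B}$. The same count, together with $|B|\le L$, gives

$$\bar\alpha_{t,i}\le e\tau_tw_i,\qquad \sum_{B\ni i,i'}\alpha_{t,B}\le e\tau_tw_iw_{i'}\quad(i\ne i'),\qquad\sum_i\bar\alpha_{t,i}\le L.\tag{3}$$

## 3. Approximations of Degree k

### 3.1 The Approximate Linear Program

Consider approximations of the form

$$V_t(x)=\sum_{|S|\le k}V_{t,S}(x_S),\qquad V_{T+1}=0,$$

where the functions $V_{t,S}$ are arbitrary. The program $(\mathbf P)^k$ minimizes $V_1(c)$ subject to (1), with $V$ in place of $v$ and "$\ge$" in place of "$=$". The constraint is imposed at $x=c$ for $t=1$ and at all states for $t>1$. Let $z^k$ be the optimal value. The case $k=1$ is the separable piecewise linear approximation, which contains the affine one.

### 3.2 A Compact Formulation

The program $(\mathbf P)^k$ has constraints for exponentially many states. We relax its dual by keeping only low-order marginals. There are two families of variables, both indexed by $x\in\mathcal X_S$:

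- $\mu_{t,S}(x)$, for $|S|\le k+L$, represents the probability that the resources in $S$ are in state $x$ in period $t$.
- $F_{t,B,S}(x)=(g_{t,B,S}(x),f_{t,B,S}(x))$, for $|S\cup B|\le k+L$, represents the revenue and the sale probabilities of market $B$ on that event.

The program is

$$(\mathbf D)^k\qquad \hat z^k=\max\ \sum_{t,B}g_{t,B,\emptyset}$$

subject to

$$\mu_{t,S}\text{ is a probability distribution, and }\mu_{1,S}(c_S)=1,\tag{4}$$

$$\mu_{t,S}\text{ and }F_{t,B,S}\text{ are the marginals of }\mu_{t,S'}\text{ and }F_{t,B,S'}\text{ whenever }S\subset S',\tag{5}$$

$$F_{t,B,S}(x)\in\mu_{t,S}(x)\,\mathcal K_{t,B}(x),\tag{6}$$

$$\mu_{t+1,S}(x)=\mu_{t,S}(x)+\sum_B\sum_{j\in J_B}\big(f_{t,B,S,j}(x+A^j_S)-f_{t,B,S,j}(x)\big),\qquad |S|\le k,\ t<T.\tag{7}$$

Terms with arguments outside $\mathcal X_S$ are zero. For fixed $k$ and $L$, the size is polynomial in $m$, $\bar c$, $T$, and the number of products.

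With finite price sets, $(\mathbf D)^k$ is a linear program. With linear demand, (6) consists of linear constraints and the rotated cone constraint

$$f^\top\Gamma^{-1}f\le\mu\,(f^\top\Gamma^{-1}\gamma-g),$$

so $(\mathbf D)^k$ is an SOCP. The program does not involve $w$ or $\tau$.

**Proposition 1.** $v^*\le z^k\le\hat z^k$.

The proof is in Appendix A. We do not claim that $z^k=\hat z^k$. Our main result shows that both are close to $v^*$.

**Theorem 1.** *For each $L$ there is a constant $C_L$ such that the following holds under Assumptions 1 and 2. For every $k\ge1$, any feasible solution of $(\mathbf D)^k$ with value $z$ can be converted into a randomized pricing policy with expected revenue at least $z-C_L\Lambda k^{-1/8}$. In particular,*

$$v^*\le z^k\le\hat z^k\le v^*+C_L\Lambda k^{-1/8}.$$

*For fixed $k$ and $L$, and given $w$ and $\tau$, the conversion takes a number of arithmetic operations polynomial in $m$, $\bar c$, $T$, and the number of products.*

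**Corollary 1.** *Fix $L$ and $\delta>0$. Suppose that demand is independent, either linear or with finite price sets, and that the data, including $w$ and $\tau$, are rational. In time polynomial in $T$ and the input size, one can compute an upper bound on $v^*$ and a policy that earns within $\delta\Lambda$ of that bound.*

*Proof.* Capacities can be truncated at $T$. With finite price sets, solve the linear program $(\mathbf D)^k$ for $k=\lceil(2C_L/\delta)^8\rceil$ and apply Theorem 1.

With linear demand, first restrict prices to a rational grid of mesh at most $\delta/4$. Any price can be rounded down and mixed with the null price so that the sale probability is unchanged. By (2), the expected number of sales is at most $2\Lambda$, so $v^*$ falls by at most $\delta\Lambda/2$. Add this amount to the bound. ∎

Corollary 1 is a polynomial-time approximation scheme on any family with $v^*/\Lambda$ bounded below. Some density condition is needed. Requesting one triple of unit resources per period encodes bounded three-dimensional matching, which has no approximation scheme unless P = NP (Kann 1991, Arora et al. 1998).

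Sections 4 and 5 prove Theorem 1. We fix a feasible solution with value $z$ and put

$$\varepsilon=k^{-1/8}.$$

The letter $C$ denotes constants that depend only on $L$. Since $z\le2\Lambda$, we may assume that $k$ exceeds any such constant. Resource $i$ is called *light* if $\Lambda w_i<\varepsilon$, *heavy* if $\Lambda w_i>\varepsilon^{-2}$, and *medium* otherwise.

## 4. Pricing Policies

### 4.1 Nominal Sales

Consider a rule that prescribes actions $(g_{t,B},\lambda_{t,B})\in\mathcal K_{t,B}$ without regard to the true inventories. The firm can implement it as follows. It sets to zero the probabilities of unavailable products, which gives a vector $\lambda'$ over all products. If no sale occurs, it records a *fictitious* sale of $j$ with probability $(\lambda_j-\lambda'_j)/(1-\|\lambda'\|_1)$. We call a real or fictitious sale *nominal*. Nominal sales occur with exactly the prescribed probabilities.

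Let $U_{t,i}$ indicate that the nominal sale in period $t$ uses resource $i$. Define the *overflow* $O_i=(\sum_tU_{t,i}-c_i)^+$. Every fictitious sale uses a resource that has already been used $c_i$ times, so there are at most $\sum_iO_i$ of them. Assumption 1 gives

$$\text{expected revenue}\ \ge\ \mathbb E\sum_{t,B}g_{t,B}-\sum_i\mathbb EO_i.\tag{8}$$

Since $c_i\ge1$, we have $O_i\le\sum_{t<t'}U_{t,i}U_{t',i}$. By (3), under any rule,

$$\mathbb EO_i\le\tfrac12(e\Lambda w_i)^2\le4\varepsilon\Lambda w_i\qquad\text{for light }i.\tag{9}$$

### 4.2 Local Chains and the Case of Small Volume

For $\mu_{t,S}(x)>0$, define the *local action*

$$\pi^S_{t,B}(x)=F_{t,B,S}(x)/\mu_{t,S}(x)\in\mathcal K_{t,B}(x).$$

For $|S|\le k$, let $X^S$ be the Markov chain on $\mathcal X_S$ that starts at $c_S$ and, in period $t$, moves from $x$ to $x-A^j_S$ with the probability that the local actions assign to product $j$. By (4), (7), and induction, $X^S_t$ has law $\mu_{t,S}$ for each $t\le T$.

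Suppose that $\Lambda<\varepsilon^{-7}$. The set $S$ of resources that are not light has at most $\Lambda/\varepsilon\le k$ elements. Let the firm use the actions $\pi^S$ and update their argument by nominal sales. That argument follows $X^S$. Hence the first term in (8) equals $z$, and no resource in $S$ overflows. By (9), the revenue is at least $z-4\varepsilon\Lambda$, which proves Theorem 1 in this case.

From now on, assume that

$$\Lambda\ge\varepsilon^{-7}.\tag{10}$$

Every medium resource then has $w_i\le\varepsilon^5$.

### 4.3 Plans

A *plan* has two parts.

1. Each medium resource $i$ has a *virtual inventory* $Y_{t,i}$. This is a Markov chain that starts at $c_i$ and falls by one in period $t$ with probability $\beta_{t,i}(Y_{t,i})$, where $\beta_{t,i}(0)=0$. For the other resources we put $Y_{t,i}\equiv c_i$.
2. Each market has actions $(\hat g_{t,B},\hat\lambda_{t,B})(y_B)\in\mathcal K_{t,B}$ that depend on the virtual inventories of its own resources.

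Let $\mathbb E^\otimes$ denote expectation when the virtual inventories are independent. Let $a_{t,i}(y)$ be the total probability that the actions at $y$ assign to products using $i$, and put

$$\bar a_{t,i}(y_i)=\mathbb E^\otimes a_{t,i}(y_i,Y_{t,-i}).$$

The *value* of the plan is $G=\sum_{t,B}\mathbb E^\otimes\hat g_{t,B}(Y_{t,B})$. The *shortfall* of resource $i$ is

$$d_i=\begin{cases}\sum_t\mathbb E^\otimes\big(\bar a_{t,i}(Y_{t,i})-\beta_{t,i}(Y_{t,i})\big)^+,& i\text{ medium},\\[2pt] \big(\sum_t\bar a_{t,i}(c_i)-c_i\big)^+,& i\text{ heavy},\\[2pt] 0,& i\text{ light}.\end{cases}$$

By (3), $0\le d_i\le e\Lambda w_i$.

**Proposition 2.** *Under (10), every plan yields a policy with expected revenue at least $G-\sum_id_i-C\varepsilon\Lambda$.*

*Proof.* The firm implements the plan's actions as in Section 4.1 and ties the virtual inventories to nominal sales. For a medium resource $i$, write $a=a_{t,i}(Y_t)$ and $\beta=\beta_{t,i}(Y_{t,i})$.

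- If $U_{t,i}=1$, the firm lowers $Y_{t,i}$ with probability $\min\{1,\beta/a\}$.
- If $U_{t,i}=0$, it lowers $Y_{t,i}$ with probability $(\beta-a)^+/(1-a)$.

Different resources use independent coins. Given the past, $Y_{t,i}$ falls with probability exactly $\beta$, so each virtual inventory has its planned law. A nominal use of $i$ without a virtual decrement has probability $(a-\beta)^+$.

*Near independence.* Let $Q$ be a set of medium resources. For $\phi:\{0,1\}^Q\to[0,1]$ and $u\in\{0,1\}^Q$, with $\mathbf e_i$ the unit vectors,

$$\Big|\phi(u)-\phi(0)-\sum_iu_i\big(\phi(\mathbf e_i)-\phi(0)\big)\Big|\le2\sum_{i<i'}u_iu_{i'}.$$

Compare the conditional law of $(U_{t,i})_{i\in Q}$ given the past with the product of its marginals. The affine terms have the same mean under both. By (3), the total variation distance is at most

$$2\sum_{i<i'}\big(e\tau_tw_iw_{i'}+\bar\alpha_{t,i}\bar\alpha_{t,i'}\big).$$

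Applying the independent coins cannot increase this distance. Coupling period by period, the law of the paths $(Y_{\cdot,i})_{i\in Q}$ is within $\sum_{i<i'}\omega_{ii'}$ of the independent law, where

$$\omega_{ii'}=2\sum_t\big(e\tau_tw_iw_{i'}+\bar\alpha_{t,i}\bar\alpha_{t,i'}\big).$$

For medium $i$, (3) gives

$$\sum_{i'\text{ medium}}w_{i'}\omega_{ii'}\le\varepsilon^5\cdot2e(1+L)\Lambda w_i\le C\varepsilon^3.\tag{11}$$

Apply this to the medium resources of each market and sum using (2). The first term in (8) is at least $G-C\varepsilon^3\Lambda$.

*Fluctuation of usage.* For any resource $i$, write

$$a_{t,i}(Y_t)-\bar a_{t,i}(Y_{t,i})=\sum_{B\ni i}\psi_B,$$

where $\psi_B$ is the centered contribution of market $B$ and $|\psi_B|\le\alpha_{t,B}$. Conditioning on $Y_{t,i}$ shows that $\mathbb E^\otimes\psi_B\psi_{B'}=0$ unless $B$ and $B'$ share a medium resource other than $i$. Therefore

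$$\mathbb E\psi_B\psi_{B'}\le\alpha_{t,B}\alpha_{t,B'}\Big(\mathbf 1\{\text{they share one}\}+2\sum\omega_{i'i''}\Big),$$

where the sum is over pairs of medium resources in $B\cup B'$.

Sum over $B$ and $B'$ using (2), which replaces their other resources by independent samples from $w$. Two samples are the same medium resource with probability at most $\varepsilon^5$. Every pair contains a sample, so (11) bounds its mean contribution. The second moment is thus at most $C\varepsilon^3(\tau_tw_i)^2$, and

$$\sum_t\mathbb E\big|a_{t,i}(Y_t)-\bar a_{t,i}(Y_{t,i})\big|\le C\varepsilon\Lambda w_i.\tag{12}$$

*Overflow.* A medium resource has at most $c_i$ virtual decrements. Its overflow is therefore at most the number of nominal uses without a decrement, and (12) gives $\mathbb EO_i\le d_i+C\varepsilon\Lambda w_i$.

For a heavy resource, the martingale $\sum_t(U_{t,i}-a_{t,i}(Y_t))$ has mean absolute value at most $\sqrt{e\Lambda w_i}\le2\varepsilon\Lambda w_i$. With (12), this gives the same bound on $\mathbb EO_i$. Light resources are covered by (9). Substituting in (8) completes the proof. ∎

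## 5. Rounding the Compact Program

It remains to find a plan with $G-\sum_id_i\ge z-C\varepsilon\Lambda$. We write $[n]=\{1,\dots,n\}$.

### 5.1 A Sample That Accounts for Its Own Sales

In a local chain, most sales may come from markets that reach outside $S$. We show that, for a random $S$ of suitable size, the markets inside $S$ estimate these sales well.

Fix $t$. Draw $s_1,\dots,s_{k+L}$ independently from $w$. Then draw $x$ from $\mu_{t,\{s_1,\dots,s_{k+L}\}}$, and put $\xi_b=(s_b,x_{s_b})$. The sequence $(\xi_b)$ is exchangeable. For an index set $I$, let $S(I)=\{s_b:b\in I\}$.

Let $\mathbf b=(b_1,\dots,b_l)$ be distinct indices in $I$, and let $B=\{s_{b_1},\dots,s_{b_l}\}$. Take the total probability that the action $\pi^{S(I)}_{t,B}(x_{S(I)})$ assigns to products using $s_{b_1}$. Let $u^I_{t,\mathbf b}\in[0,1]$ be its normalization, as in Section 2. It is a function of $\xi_I$.

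For $1\in I$ and $|I|\le k$, define

$$\rho^I_{t,l}=\mathbb E\big[u^{I\cup\mathbf b}_{t,(1,\mathbf b)}\,\big|\,\xi_I\big],$$

where $\mathbf b$ is any tuple of $l-1$ distinct indices outside $I$. By exchangeability, the choice of $\mathbf b$ does not matter.

The consistency constraints (5) imply that, for $I\subset I'$,

$$\mathbb E[u^{I'}_{t,\mathbf b}\mid\xi_I]=u^I_{t,\mathbf b}\quad(\mathbf b\text{ in }I),\qquad\mathbb E[\rho^{I'}_{t,l}\mid\xi_I]=\rho^I_{t,l}.\tag{13}$$

They also imply that the resources $s_b$ with $b\notin I$ are independent of $\xi_I$. By (2) and (5), the probability that resource $s_1$ loses a unit in period $t$ in the chain $X^{S(I)}$, from state $x_{S(I)}$, is

$$\tau_tw_{s_1}\sum_{l=1}^L\frac{\rho^I_{t,l}}{(l-1)!}.\tag{14}$$

**Proposition 3.** *Let $M=\lceil\varepsilon^{-2}\rceil$. There is an $n$ with $k/2+ML\le n\le k$ and the following property. For each $l\le L$, and any disjoint $(l-1)$-tuples $\mathbf b^1,\dots,\mathbf b^M$ among the last $ML$ indices of $[n]$,*

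$$\sum_t\tau_t\,\mathbb E\Big|\rho^{[n]}_{t,l}-\frac1M\sum_{r=1}^Mu^{[n]}_{t,(1,\mathbf b^r)}\Big|\le C\varepsilon\Lambda .$$

*Proof.* Let

$$\Phi_t(n)=\sum_{l=1}^L\Big(\mathbb E\big(u^{[n]}_{t,(1,\dots,l)}\big)^2+\mathbb E\big(\rho^{[n]}_{t,l}\big)^2\Big).$$

By (13), $\Phi_t$ is nondecreasing, and it lies in $[0,2L]$. Divide $[k/2,k]$ into steps of length $ML$. For some $n$ in the stated range, the increments $\Delta_t=\Phi_t(n)-\Phi_t(n-ML)$ satisfy

$$\sum_t\tau_t\Delta_t\le C\Lambda M/k\le C\varepsilon^6\Lambda.\tag{15}$$

Fix $t$ and $l$ and omit them. Put $P=[n-ML]$ and $W_r=u^{P\cup\mathbf b^r}_{(1,\mathbf b^r)}$. Martingale increments are orthogonal, and by exchangeability the second moments depend only on the size of the index set. Hence, for $P\subseteq I\subseteq[n]$,

$$\|\rho^I-\rho^P\|_2\le\sqrt\Delta,\qquad\|u^I_{(1,\mathbf b^r)}-W_r\|_2\le\sqrt\Delta\quad\text{if }\mathbf b^r\text{ lies in }I.\tag{16}$$

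For $r\ne r'$, the definition of $\rho$ gives

$$\mathbb E\big[u^{P\cup\mathbf b^r\cup\mathbf b^{r'}}_{(1,\mathbf b^{r'})}\,\big|\,\xi_{P\cup\mathbf b^r}\big]=\rho^{P\cup\mathbf b^r}.$$

With (16), this yields $\|\mathbb E[W_{r'}\mid\xi_{P\cup\mathbf b^r}]-\rho^P\|_2\le2\sqrt\Delta$. The variable $W_r-\rho^P$ is a function of $\xi_{P\cup\mathbf b^r}$ with absolute value at most one. Thus $\mathbb E(W_r-\rho^P)(W_{r'}-\rho^P)\le2\sqrt\Delta$, and

$$\Big\|\frac1M\sum_rW_r-\rho^P\Big\|_2^2\le\frac1M+2\sqrt\Delta .$$

Using (16) with $I=[n]$, the expectation in the statement is at most $2\sqrt{\Delta_t}+(1/M+2\sqrt{\Delta_t})^{1/2}$. Sum with weights $\tau_t$, and apply Jensen's inequality and (15). ∎

### 5.2 Conditioning on a Few Trajectories

Fix this $n$. Draw $s=(s_1,\dots,s_n)$, let $S=S([n])$, and run the chain $X=X^S$ over the whole horizon. The chain depends on $s$ only through the set $S$. Hence the pairs formed by $s_b$ and the path of its inventory are exchangeable.

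In each period, $(s_b,X_{t,s_b})_{b\le n}$ has the law of $\xi_{[n]}$. We may therefore regard $u^{[n]}_{t,\mathbf b}$ and $\rho^{[n]}_{t,l}$ as variables on this probability space, and Proposition 3 continues to hold.

Define

$$\eta_{t,b}=\begin{cases}(s_b,X_{t,s_b}),& s_b\text{ medium},\\ (s_b,c_{s_b}),&\text{otherwise}.\end{cases}$$

Let $K=\lceil\varepsilon^{-3}\rceil$. Group the periods by the value of $\lfloor(K/\Lambda)\sum_{t'<t}\tau_{t'}\rfloor$, and let $\bar t$ be the first period in the group of $t$. There are at most $K$ such *grid periods*. By (3),

$$\mathbb P(\eta_{t,b}\ne\eta_{\bar t,b})\le e\varepsilon^{-2}/K\le e\varepsilon.\tag{17}$$

Let $\zeta_b$ list the values of $\eta_{t,b}$ at the grid periods. For an integer $\ell$ chosen below, we condition on

$$Z=(\zeta_{L+1},\dots,\zeta_{L+\ell}).$$

Each value of $Z$ defines a plan. Let $D_t=X_t-X_{t+1}$. For medium $i$, and for $B=\{i_1,\dots,i_l\}$, put

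$$\beta_{t,i}(y)=\mathbb P\big(D_{t,s_1}=1\,\big|\,Z,\ \eta_{t,1}=(i,y)\big),\tag{18}$$

$$(\hat g_{t,B},\hat\lambda_{t,B})(y_B)=\mathbb E\big[\pi^S_{t,B}(X_t)\,\big|\,Z,\ \eta_{t,b}=(i_b,y_{i_b})\text{ for }b\le l\big].\tag{19}$$

Both are set to zero when the conditioning event is null. By exchangeability, (19) does not depend on the ordering of $B$. It lies in $\mathcal K_{t,B}$ by convexity.

By induction on $t$, whenever $\mathbb P(s_1=i\mid Z)>0$, the pair $(i,Y_{t,i})$ has the law of $\eta_{t,1}$ given $Z$ and $s_1=i$. Define the distribution $\nu_t(i,y)=w_i\,\mathbb P^\otimes(Y_{t,i}=y)$, and let

$$\theta_t=\mathrm{TV}\big(\mathrm{Law}(\eta_{t,1},\dots,\eta_{t,L}\mid Z),\ \nu_t^{\otimes L}\big),$$

where TV is total variation distance. Finally, for $i\in S$, let

$$q_{t,i}=\mathbb P(D_{t,i}=1\mid s,X_1,\dots,X_t),\qquad p_{t,i}=\mathbb P(D_{t,i}=1\mid s,X_1,\dots,X_t,Z).$$

Set both to zero for $i\notin S$. Note that $q_{t,i}\le\bar\alpha_{t,i}$, and that $q_{t,s_1}$ is given by (14) with $I=[n]$.

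The next result says that $Z$ removes correlation while giving almost no foresight about a typical resource.

**Proposition 4.** *There is an $\ell\le L\lceil\varepsilon^{-5/2}\rceil$ such that*

$$\text{(i)}\ \ \sum_t\tau_t\,\mathbb E\theta_t\le C\varepsilon\Lambda,\qquad\text{(ii)}\ \ \sum_t\mathbb E\Big[\frac{|p_{t,s_1}-q_{t,s_1}|}{w_{s_1}}\,\mathbf 1\{s_1\text{ medium}\}\Big]\le C\varepsilon\Lambda .$$

*Proof.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, with natural logarithms. A nonnegative integer variable with mean $y$ has entropy at most that of the geometric law, namely

$$\log(1+y)+y\log(1+1/y)\le\min\{2\sqrt y,\ 1+\log(1+y)\}.$$

A medium resource loses at most $e\varepsilon^{-2}$ units in expectation. Apply the first bound to its losses between grid periods and use the Cauchy–Schwarz inequality. Apply the second bound to its cumulative loss. This gives

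$$\mathsf H(\zeta_b\mid s_b)\le2\sqrt{Ke\varepsilon^{-2}}\le C\varepsilon^{-5/2},\qquad\mathsf H(\eta_{t,b}\mid s_b)\le C\varepsilon^{-1/2}.\tag{20}$$

Let $I\subset[n]$ omit the index 1 and have at most $L\lceil\varepsilon^{-5/2}\rceil+L$ elements. Then $\mathsf H(\zeta_I\mid s_I)\le C\varepsilon^{-5}$. Since the $s_b$ are independent,

$$\sum_{b\notin I}\mathsf I(s_b;\zeta_I)\le\mathsf I\big((s_b)_{b\notin I};\zeta_I\big)\le\mathsf H(\zeta_I\mid s_I).$$

The left side has at least $k/4$ equal terms. Hence

$$\mathsf I(s_1;\zeta_I)\le C\varepsilon^3.\tag{21}$$

(i) Let $h_t(\ell)=\mathsf I(\eta_{\bar t,1};\zeta_I)$ for $|I|=\ell$. This function is nondecreasing. By (20) and (21), it is at most $C\varepsilon^{-1/2}$. Among the first $\lceil\varepsilon^{-5/2}\rceil$ multiples of $L$, there is therefore an $\ell$ with

$$\sum_t\tau_t\big(h_t(\ell+L)-h_t(\ell)\big)\le C\varepsilon^2\Lambda .$$

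Compare $\mathrm{Law}(\eta_{\bar t,1},\dots,\eta_{\bar t,L}\mid Z)$ with the product of its marginals. The expected relative entropy is

$$\sum_{b=2}^L\mathsf I(\eta_{\bar t,b};\eta_{\bar t,1},\dots,\eta_{\bar t,b-1}\mid Z)\le\sum_{b=2}^L\mathsf I(\eta_{\bar t,b};\zeta_1,\dots,\zeta_{b-1}\mid Z)\le L\big(h_t(\ell+L)-h_t(\ell)\big).$$

The last step uses the chain rule and exchangeability. By the inequalities of Pinsker and Jensen, the expected total variation distances, weighted by $\tau_t$, sum to at most $C\varepsilon\Lambda$.

By (17), replacing $\bar t$ by $t$ changes the joint law and each marginal by at most $C\varepsilon$ in expected distance. Finally, $\mathrm{Law}(\eta_{t,1}\mid Z)$ and $\nu_t$ have the same conditional law of the inventory given the resource. Their distance is thus $\mathrm{TV}(\mathrm{Law}(s_1\mid Z),w)$, whose mean is at most $C\varepsilon$ by (21) and Pinsker's inequality. This proves (i).

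(ii) Let $Q_t$ be the law of $D_t$ given $(s,X_1,\dots,X_t)$, and let $P_t$ be its law when $Z$ is also given. By the chain rule,

$$\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)=\mathsf I(Z;X\mid s)\le\mathsf H(Z\mid s)\le C\varepsilon^{-5}.$$

The reverse triangle inequality gives

$$(\sqrt{p_{t,i}}-\sqrt{q_{t,i}})^2\le\sum_{u:\,u_i=1}\big(\sqrt{P_t(u)}-\sqrt{Q_t(u)}\big)^2.$$

The vector $D_t$ has at most $L$ nonzero entries, and $\sum_u(\sqrt{P_t(u)}-\sqrt{Q_t(u)})^2\le\mathrm{KL}(P_t\|Q_t)$. Therefore

$$\mathbb E\sum_{t,i}(\sqrt{p_{t,i}}-\sqrt{q_{t,i}})^2\le C\varepsilon^{-5}.\tag{22}$$

There are $n'=n-\ell\ge k/4$ indices that do not appear in $Z$. Let $\chi_i$ be the number of them with $s_b=i$, divided by $n'w_i$. By exchangeability of these indices, the left side of (ii) equals

$$\mathbb E\sum_t\sum_{i\text{ medium}}\chi_i|p_{t,i}-q_{t,i}|.$$

The variable $\chi_i$ depends only on $s$, and $\mathbb E\chi_i^2\le1+1/(n'w_i)$. Also $\mathbb E[p_{t,i}\mid s]=\mathbb E[q_{t,i}\mid s]\le e\tau_tw_i$. There are at most $\Lambda/\varepsilon$ medium resources. Thus

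$$\mathbb E\sum_t\sum_{i\text{ medium}}\chi_i^2(\sqrt{p_{t,i}}+\sqrt{q_{t,i}})^2\le4e\Lambda\Big(1+\frac{\Lambda}{\varepsilon n'}\Big)\le C\varepsilon^7\Lambda^2,\tag{23}$$

where the last step uses (10). The Cauchy–Schwarz inequality, (22), and (23) give (ii). ∎

### 5.3 The Value and Shortfall of the Plan

**Proposition 5.** *For $n$ and $\ell$ as above, the plan (18)–(19) satisfies $\mathbb EG\ge z-C\varepsilon\Lambda$ and $\mathbb E\sum_id_i\le C\varepsilon\Lambda$, where the expectations are over $Z$.*

*Proof.* *Value.* Regard the normalized revenue in (19) as a function $\hat g^\circ_{t,l}\in[0,1]$ of $l$ resource–inventory pairs. Given $s$, the state $X_t$ has law $\mu_{t,S}$. By (2), (5), and the tower property,

$$z=\sum_t\tau_t\sum_l\frac{\mathbb E\,\hat g^\circ_{t,l}(\eta_{t,1},\dots,\eta_{t,l})}{l!}.$$

Normalized quantities vanish when a resource is repeated, so (2) also gives

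$$G=\sum_t\tau_t\sum_l\frac1{l!}\int\hat g^\circ_{t,l}\,d\nu_t^{\otimes l}.$$

Hence $|z-\mathbb EG|\le e\sum_t\tau_t\mathbb E\theta_t\le C\varepsilon\Lambda$.

*Usage.* Let $\hat u_{t,l}$ be the normalized probability that action (19) assigns to products using its first resource. Then

$$\hat u_{t,l}(\eta_{t,1},\dots,\eta_{t,l})=\mathbb E\big[u^{[n]}_{t,(1,\dots,l)}\,\big|\,Z,\eta_{t,1},\dots,\eta_{t,l}\big].$$

For $\eta=(i,y)$, write $\bar a_t(\eta)=\bar a_{t,i}(y)$ and $\beta_t(\eta)=\beta_{t,i}(y)$. By (2),

$$\bar a_t(\eta_{t,1})=\tau_tw_{s_1}\sum_l\frac1{(l-1)!}\int\hat u_{t,l}(\eta_{t,1},\cdot)\,d\nu_t^{\otimes(l-1)}.$$

Given $Z$, the law of $(\eta_{t,1},\dots,\eta_{t,L})$ is within $2\theta_t$ of $\mathrm{Law}(\eta_{t,1}\mid Z)\otimes\nu_t^{\otimes(L-1)}$. So the integral differs, by at most $2\mathbb E\theta_t$ in $L^1$, from

$$\mathbb E\big[u^{[n]}_{t,(1,\dots,l)}\,\big|\,Z,\eta_{t,1}\big]=\mathbb E\Big[\frac1M\sum_ru^{[n]}_{t,(1,\mathbf b^r)}\,\Big|\,Z,\eta_{t,1}\Big].$$

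The equality holds by exchangeability. Indeed, the indices in the tuples of Proposition 3 exceed $k/2$, so they avoid the index 1 and the indices in $Z$. Proposition 3, Proposition 4(i), and (14) now give

$$\sum_t\mathbb E\,\frac{\big|\bar a_t(\eta_{t,1})-\mathbb E[q_{t,s_1}\mid Z,\eta_{t,1}]\big|}{w_{s_1}}\le C\varepsilon\Lambda.\tag{24}$$

*Shortfall.* If $s_1$ is medium, then $\beta_t(\eta_{t,1})=\mathbb E[p_{t,s_1}\mid Z,\eta_{t,1}]$. Because the virtual inventory has the conditional marginals of the sampled one,

$$d_{s_1}=\sum_t\mathbb E\big[(\bar a_t(\eta_{t,1})-\beta_t(\eta_{t,1}))^+\,\big|\,Z,s_1\big].$$

By (24) and Proposition 4(ii), medium resources contribute at most $C\varepsilon\Lambda$ to $\mathbb E[d_{s_1}/w_{s_1}]$.

If $s_1=i$ is heavy, then $\eta_{t,1}$ records only $i$. Since $\sum_tD_{t,i}\le c_i$,

$$d_i\le\sum_t\big|\bar a_{t,i}(c_i)-\mathbb E[q_{t,i}\mid Z,s_1=i]\big|+\mathbb E\Big[\Big|\sum_t(q_{t,i}-D_{t,i})\Big|\ \Big|\ Z,s_1=i\Big].$$

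The first term is controlled by (24). Given $s$, the martingale in the second term has mean absolute value at most $\sqrt{e\Lambda w_i}\le2\varepsilon\Lambda w_i$. Altogether, $\mathbb E[d_{s_1}/w_{s_1}]\le C\varepsilon\Lambda$.

It remains to replace the conditional law of $s_1$ by $w$. Since $0\le d_i/w_i\le e\Lambda$,

$$\sum_id_i=\sum_iw_i\frac{d_i}{w_i}\le\mathbb E\Big[\frac{d_{s_1}}{w_{s_1}}\,\Big|\,Z\Big]+e\Lambda\,\mathrm{TV}\big(\mathrm{Law}(s_1\mid Z),w\big).$$

Take expectations and use (21). ∎

*Proof of Theorem 1.* Section 4.2 covers $\Lambda<\varepsilon^{-7}$. Otherwise, Proposition 5 shows that some choice of $n$, $\ell$, and a value of $Z$ gives a plan with $G-\sum_id_i\ge z-C\varepsilon\Lambda$. Proposition 2 turns it into the required policy. No policy earns more than $v^*$, so Proposition 1 gives the displayed inequalities.

To find the plan, enumerate $n$, $\ell$, and the at most $(m(\bar c+1)^K)^\ell$ values of $Z$. For each of the $m^n$ samples, the chain has at most $(\bar c+1)^n$ states, and a value of $Z$ restricts its state only at the grid periods. Forward and backward recursions therefore give the joint law of $(s,Z,X_t,X_{t+1})$. This determines (18) and (19), and hence $G$ and the $d_i$. Keep the plan with the largest $G-\sum_id_i$. For fixed $k$ and $L$, the work is polynomial. ∎

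## 6. Lower Bounds

We first show that separable approximations are not enough. Take one hub with $N$ inbound and $N$ outbound legs, all of unit capacity, and let $T=4N$. Each of the $N^2$ connections has demand $(1-r)/N^2$ at price $r\in[0,1]$. The load factor in the sense of Ke et al. (2019) is 2, and Assumption 2 holds with $\Lambda=16N$.

**Proposition 6.** *On this network, $z^1\ge N/2$ and $v^*\le0.392N+1$.*

The deterministic, affine, and decomposition bounds of Ke et al. (2019) are all at least $z^1$. For large $N$, each of them overstates the optimal revenue by more than 27%.

The next result shows that no fixed degree is asymptotically exact on all dense networks, and that the worst-case gap decays no faster than a power of $k$.

**Proposition 7.** *There is a sequence of instances with $m\to\infty$ unit-capacity resources, independent demand with fixed prices, $L=2$, and $\Lambda\le3m$, such that for every $k\ge1$,*

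$$\liminf_{m\to\infty}\frac{z^k-v^*}{m}\ge\frac{10^{-5}}{k^4}.$$

The proofs are in Appendices B and C.

## 7. Conclusion

On dense networks with markets of bounded size, the gap left by separable approximations can be reduced to any fraction of the demand volume by a program of polynomial size. Under linear demand that program is still an SOCP. Its solution supplies both a policy and a certificate of near optimality, at all capacities.

The result is theoretical. We have not optimized $C_L$, the degree required by the proof is far beyond current solvers, and we report no computations. Three questions remain. The best exponent in Theorem 1 lies between $1/8$ and $4$, and it may be larger for linear demand than for fixed prices. Our policy is obtained by rounding, and we prove nothing about the greedy policy of an optimal ALP solution. Finally, it would be useful to measure how much of the gap is closed in practice at degree two or three.

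## Appendix A. Proof of Proposition 1

The right side of (1) is monotone in $v_{t+1}$, because the sale probabilities sum to at most one. By backward induction, every feasible $V$ satisfies $V_t\ge v_t$ at the states where the constraints are imposed. Hence $v^*\le z^k$.

Let $\mathcal C$ be the set of pairs $(\mu,F)$ in which $\mu_t$ is a distribution on full states, $\mu_1(c)=1$, and $F_{t,B}(x)\in\mu_t(x)\mathcal K_{t,B}(x)$. This set is compact and convex. Define

$$\begin{aligned}\mathcal L(V;\mu,F)=V_1(c)+\sum_{t,x}\Big[&\mu_t(x)\big(V_{t+1}(x)-V_t(x)\big)+\sum_Bg_{t,B}(x)\\&+\sum_B\sum_{j\in J_B}f_{t,B,j}(x)\big(V_{t+1}(x-A^j)-V_{t+1}(x)\big)\Big].\end{aligned}$$

The maximum of $\mathcal L$ over $\mathcal C$ is $V_1(c)$ plus the sum over $t$ of the largest signed constraint violation in period $t$. Adding a constant to each $V_t$ leaves $\mathcal L$ unchanged and can make each of these violations zero. Thus $z^k=\inf_V\max_{\mathcal C}\mathcal L$.

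The function $\mathcal L$ is affine in $V$ and in $(\mu,F)$, so the minimax theorem gives $z^k=\max_{\mathcal C}\inf_V\mathcal L$. The inner infimum is finite only if the marginals of $(\mu,F)$ satisfy (7), and it then equals $\sum_{t,B,x}g_{t,B}(x)$. These marginals satisfy (4) and (5), and they satisfy (6) by convexity. Hence $z^k\le\hat z^k$. ∎

## Appendix B. Proof of Proposition 6

With unit capacities, a function of degree one is affine. Let $V$ be feasible for $(\mathbf P)^1$ and put $W_t=V_t(c)/N$. The average opportunity cost of a connection is $(V_{t+1}(c)-V_{t+1}(0))/N$, and $V_{t+1}(0)\ge0$. The constraint at $x=c$ with a common price $r$ therefore gives

$$W_t\ge W_{t+1}+(1-r)(r-W_{t+1})/N .$$

The right side is nondecreasing in $W_{t+1}$. Maximizing over $r$ and using induction, we get $W_t\ge1-y_t$, where $y_{T+1}=1$ and $y_t=y_{t+1}-y_{t+1}^2/(4N)$. Since $1/y_t\ge1/y_{t+1}+1/(4N)$, we have $y_1\le1/2$. Thus $z^1\ge N/2$.

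Now fix any policy. If $n_t$ inbound legs remain in period $t$, so do $n_t$ outbound legs. Let $f_t$ be the total sale probability, and read $f_t/n_t$ as zero when $n_t=0$. At most $n_t^2$ products are open, so the expected revenue in the period is

$$\sum_j\lambda_j(1-N^2\lambda_j)\le f_t-N^2(f_t/n_t)^2.$$

Let $\sigma$ be the number of sales, and put $\Theta=\sum_{n=N-\sigma+1}^N1/n$. Then $h=\mathbb E\Theta$ equals $\sum_t\mathbb E[f_t/n_t]$. By the Cauchy–Schwarz inequality,

$$N^2\sum_t\mathbb E(f_t/n_t)^2\ge N^2h^2/T=Nh^2/4.$$

Also $\Theta\ge\log\frac{N+1}{N+1-\sigma}$, so Jensen's inequality gives $\mathbb E\sigma\le(N+1)(1-e^{-h})$. The revenue is therefore at most $1+N\phi(h)$, where $\phi(h)=1-e^{-h}-h^2/4$.

We have $\phi(0.85)<0.39197$, $|\phi'(0.85)|<0.003$, and $\phi''\le-1/2$. Hence $\max\phi<0.392$. ∎

## Appendix C. Proof of Proposition 7

The horizon has three phases, and the firm may accept or reject each request.

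- Phases 1 and 2 last $\lfloor m\log2\rfloor$ periods each. Every resource is requested alone with probability $1/m$ per period. The price is $1$ in phase 1 and $7/30$ in phase 2.
- Phase 3 lasts $m$ periods. Every pair of resources is requested with probability $1/m^2$ per period, at price $1$.

Assumption 2 holds with $w_i=1/m$ and $\tau_t=1$, so $\Lambda=T\le3m$.

*The optimal revenue.* Let $y$ be the fraction of resources remaining. It changes by $O(1/m)$ per period, so its martingale part is $o(1)$ uniformly over policies. On the time scale $t/m$, its drift lies in $[-y,0]$ in phases 1 and 2 and in $[-y^2,0]$ in phase 3. Accepting every request attains the lower ends up to $O(1/m)$.

In the limit, each of the first two phases can move $y$ to any point of $[y/2,y]$, and the best revenue per resource in phase 3 is

$$\phi_0(y)=\frac{y^2}{2(1+y)}.$$

This function is convex, so an endpoint is optimal in phase 2. The optimal revenue from the start of phase 2, divided by $m$, thus tends to

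$$\phi(y)=\max\{\phi_0(y),\phi_1(y)\},\qquad\phi_1(y)=\tfrac7{60}y+\phi_0(y/2).$$

Both branches equal $1/12$ at $y=1/2$, where their slopes are $5/18$ and $31/150$. Both have slope below one on $[0,1]$. Hence

$$v^*/m\to\max_{1/2\le y\le1}\{1-y+\phi(y)\}=7/12.$$

By convexity of the branches,

$$\phi(\tfrac12+h)+\phi(\tfrac12-h)\ge\tfrac16+\tfrac{16}{225}h\qquad(0\le h\le\tfrac12).\tag{25}$$

*The ALP.* We use symmetrization and the Markov inequality for polynomials, as in Nisan and Szegedy (1994). The function $V_t(x)=\sum_ix_i$, for $t\le T$, is feasible. Hence $\bar z=\liminf z^k/m\le1$.

Take a feasible $V$ with $V_1(c)\le z^k+1$ and average it over permutations of the resources. At the start of phase 2, it is a symmetric multilinear polynomial of degree at most $k$ in the binary inventories. It therefore equals $mP_m(y)$ for a polynomial $P_m$ of degree at most $k$.

Fix $y\in(1/2,1]$, and accept requests in phase 1 until $\lfloor ym\rfloor$ resources remain. This level is reached with probability $1-o(1)$. Sum the ALP constraints along this policy and use $V_t\ge v_t\ge0$. We obtain

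$$(z^k+1)/m\ge(1-o(1))\big(1-y+P_m(\lfloor ym\rfloor/m)\big).$$

So $P_m$ is bounded at $k+1$ separated points, and its coefficients are bounded. Along a subsequence, $z^k/m\to\bar z$ and $P_m\to P$, where

$$P\ge\phi\ \text{ on }[0,1],\qquad P(y)\le\bar z-1+y\le1\ \text{ on }[\tfrac12,1].$$

A polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $\cosh(k\operatorname{arccosh}|u|)$ at any $u$ outside that interval. After rescaling, this gives $|P|\le\cosh\sqrt2<3$ on $[\frac12-\frac1{4k^2},1]$.

The Markov inequality states that $\max|P'|\le(2k^2/b)\max|P|$ on an interval of length $b$. Applying it twice gives $|P''|\le48k^4$ on $[\frac12-\frac1{4k^2},1]$. For $0\le h\le1/(4k^2)$, (25) yields

$$2P(\tfrac12)\ge P(\tfrac12+h)+P(\tfrac12-h)-48k^4h^2\ge\tfrac16+\tfrac{16}{225}h-48k^4h^2.$$

Take $h=1/(1350k^4)$. Then

$$\bar z-\tfrac7{12}\ge P(\tfrac12)-\tfrac1{12}\ge\tfrac4{225}h\ge10^{-5}k^{-4}.\qquad∎$$
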